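# One uncoordinated momentum method is nearly optimal on every time-varying directed network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group of $m$ agents minimises a sum of smooth strongly convex functions over a sequence of directed graphs. We ask how much is lost when the agents know nothing about that sequence and set their step-sizes and momenta themselves. The answer is a factor $\log m$ in the convergence exponent, up to a factor $\log\log m$. We give one deterministic, leaderless momentum method that uses one gradient per agent and round. On every graph sequence, at every agent and at every time, its exponent is within a factor $O(\log m)$ of that of the best randomised algorithm designed with the whole sequence in hand. No connectivity assumption is made. Conversely, every algorithm that is not told the sequence loses a factor $\Omega(\log m/\log\log m)$ on some sequence.

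## 1 | INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n} F(x)=\sum_{i=1}^m f_i(x),\tag{1}$$

where only agent $i$ can evaluate $f_i$ and messages travel along directed links that change in every round.

Push-DIGing [2] and TV-$AB$ [3] solve (1) at a linear rate over such networks. Building on the distributed heavy-ball method [4], Hu et al. [1] add two momentum terms to TV-$AB$ and let each agent choose its own parameters. Their Remark 2 records two difficulties. The admissible parameters depend on global network quantities, and the acceleration is observed but not proved.

Accelerated rates are known for fixed undirected networks [5], time-varying undirected networks [6, 7] and fixed directed networks [8]. Recent work covers slowly varying networks [9] and averaging without out-degree information [10]. These guarantees describe the network by uniform bounds, such as a spectral gap or a connectivity period. Where they are optimal, they are optimal for the worst network satisfying the bounds. On a particular sequence, a guarantee based on the connectivity period can be too slow by a factor $\sqrt m$ (Section 4.2).

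Network-specific complexities are known for stochastic problems with a given oracle graph [11] or a given bandwidth graph [12]. The delay-tolerant method of [13] needs no delay bound, but it uses a central server and is not accelerated.

We therefore ask the strongest form of the question behind [1]. Can a single method with locally chosen parameters be, on each graph sequence, as fast as the best method built for that sequence? In distributed graph algorithms, this kind of property is called universal optimality [14]. The contributions are as follows.

i. We construct a method that is universally optimal up to a factor $O(\log m)$ in the exponent (Theorem 1). It needs no weight matrices, out-degrees or bounds on the network. The methods it competes with may be nonlinear and randomised, and may send unlimited messages.

ii. We prove that a factor $\Omega(\log m/\log\log m)$ is unavoidable (Theorem 2). Thus advance knowledge of the network has an unbounded but only logarithmic value.

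iii. The upper bound rests on two tools. The first merges $m$ unsynchronised accelerated processes into one gradient stream (Lemma 2). The second shows that a network supporting any fast algorithm contains a long chain of events through which the agents can communicate (Lemma 4).

Several ingredients have earlier sources. The causal order is Lamport's [15]. The inequalities in Appendix B and the passage from semidefinite duality to hard functions follow the centralised theory of Drori and Taylor [16, 17]. Querying summands at different frequencies is the idea of gradient sliding [18], and our merging rule resembles error feedback [19]. The lower bounds use random rotations [20], a radial wall against large queries [21] and nested localisation [22].

Section 2 gives the model and the algorithm, and Section 3 the analysis. Section 4 derives explicit rates, and Section 5 concludes. The lemmas are proved in the appendices.

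## 2 | PRELIMINARIES AND ALGORITHM DEVELOPMENT

### 2.1 | Notations

Norms are Euclidean for vectors and spectral for matrices. We write $\psi(u)=\sinh^2u$ and often use $\psi(\lambda u)\ge\lambda^2\psi(u)$ for $\lambda\ge1$.

### 2.2 | Problem reformulation

**Assumption 1.** Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with $0<\mu_i<L_i$. With $\mu=\sum_i\mu_i$, the condition number $Q=\sum_iL_i/\mu$ is at least 2.

Put
$$h_i=f_i-\tfrac{\mu_i}2\|\cdot\|^2,\qquad \kappa_i=\frac{L_i-\mu_i}{\mu},\qquad \kappa=\sum_i\kappa_i=Q-1,\qquad \pi_i=\frac{\kappa_i}{\kappa}.$$
Then $h_i$ is convex and $\mu\kappa_i$-smooth, and the minimiser satisfies $x^*=-\mu^{-1}\sum_i\nabla h_i(x^*)$. The agents start from $0$. We measure the initial error by
$$R^2=-\langle\nabla F(0),x^*\rangle/\mu,\qquad\text{so that}\qquad \|x^*\|\le R\le\sqrt Q\,\|x^*\|.$$

**Assumption 2.** Agent $i$ knows $i$, $m$, $\mu_i$ and $L_i$. In round $k=0,1,\dots$ it evaluates $f_i$ and $\nabla f_i$ at one point and then broadcasts a message along the arcs of a directed graph $\mathcal G_k$. The graphs have self-loops and are otherwise arbitrary.

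The evaluation by agent $i$ in round $k$ is the *event* $(i,k)$. We write $(j,l)\prec(i,k)$ if $l<k$ and some path from $j$ to $i$ uses one arc from each of $\mathcal G_l,\dots,\mathcal G_{k-1}$, in this order. The output $\hat x^o_K$ of agent $o$ after $K$ rounds can depend on the events in
$$P=\{p:p\prec(o,K)\}.$$

An algorithm is *blind* if it learns about the graphs only through the messages it receives. It is *clairvoyant* if it is given the whole sequence in advance. In our lower bounds, algorithms of both kinds may know $o$, $K$ and all the constants, and may use shared randomness and unlimited messages.

**Definition 1.** For a given graph sequence and given constants, the optimal error is
$$\mathcal E^*(o,K)=\inf\ \sup\ \mathbb E\|\hat x^o_K-x^*\|/R.$$
The infimum is over clairvoyant algorithms. The supremum is over all dimensions and all instances satisfying Assumption 1 with $x^*\ne0$.

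### 2.3 | The coordinator step

Every agent $c$ acts as a *coordinator*. It holds a dialogue with each agent $i$, including itself.

A *request* $J$ in this dialogue has a stamp $\sigma_J\ge0$, a weight $A_J=e^{2\sigma_J}$ and a point $z_J$. We write $\kappa_J=\kappa_i$. The *reply* is $g_J=\nabla h_i(x_J)$, where agent $i$ chooses $x_J$ as in Section 2.4. In general $x_J\neq z_J$.

Each dialogue begins with an implicit request with $\sigma_J=0$ and $z_J=0$. It is served in round 0 at $x_J=0$, and its reply also carries $(\mu_i,L_i)$. When the reply to $J$ arrives, the coordinator issues the next request $J^+$ in the same round. Define
$$w_\circ=-\nabla F(0)/\mu,\qquad w_J=(g_J-g_{J^+})/\mu.$$
An issued request $J$ is *closed* once the reply to $J^+$ has arrived, and *open* until then. Each dialogue has at most two open requests.

Until all $m$ first replies have arrived, the coordinator keeps its clock $t$ and its estimate $\bar x$ at zero, and issues requests with stamp 0 and point 0. From then on it knows
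$$X=w_\circ+\sum_{J\text{ closed}}w_J,\qquad Y=w_\circ+\sum_{J\text{ closed}}A_Jw_J.$$
Let $\bar\sigma_i$ be the stamp of the latest request whose reply from $i$ has arrived. In each round, after reading its messages, the coordinator solves
$$\sum_i\kappa_i\psi(t-\bar\sigma_i)=\tfrac18,\qquad t\ge\max_i\bar\sigma_i,\tag{2a}$$
$$\bar x=X+\sum_{J\text{ open}}\kappa_J\big(z_J-\bar x-\bar y/A_J\big),\tag{2b}$$
$$\bar y=Y+\sum_{J\text{ open}}\kappa_JA_J\big(z_J-\bar x-\bar y/A_J\big).\tag{2c}$$
It then issues its new requests with
$$\sigma=t,\qquad z=\bar x+e^{-2t}\bar y.\tag{2d}$$

Here $-\mu X$ tracks the sum of the latest gradients, and $e^{-2t}\bar y$ is a momentum term. Equations (2b)–(2c) form a $2\times2$ linear system with scalar coefficients. The clock equation (2a) sets the step-size and momentum from the delays that this coordinator has observed.

### 2.4 | Distributed algorithm development

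An agent receives conflicting requests from up to $m$ coordinators, but it may evaluate only one gradient. In round $k\ge1$, agent $i$ proceeds as follows.

1. It performs its coordinator step.

2. Let $J_c$ be the latest request it has from coordinator $c$, and let $\mathcal N$ be the set of $c$ for which $J_c$ has not yet been served. This set always contains $i$. The agent computes the point $x^i_k$ satisfying
$$\sum_{c\in\mathcal N}\pi_cA_{J_c}(x^i_k-z_{J_c})+\sum_{c\notin\mathcal N}\pi_cA_{J_c}(x_{J_c}-z_{J_c})=0.\tag{3}$$
For every $c\in\mathcal N$ it sets $x_{J_c}=x^i_k$ and replies with $\nabla h_i(x^i_k)$.

3. It broadcasts the latest request and reply that it knows in each dialogue, and the latest pair $(t^c,\bar x^c)$ that it knows for each coordinator.

Implicit requests contribute zero to (3), and $\pi_c$ may be replaced there by $L_c-\mu_c$, sent with the request. Hence (3) is locally computable. An agent outputs 0 until it has heard from everyone, and afterwards outputs
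$$\hat x=\frac{\sum_c\pi_ce^{2t^c}\bar x^c}{\sum_c\pi_ce^{2t^c}}.\tag{4}$$

**Remark 1.** Messages and memory contain $O(m^2)$ vectors, independently of time. This paper counts rounds and gradient evaluations, and it assumes exact arithmetic.

## 3 | CONVERGENCE ANALYSIS

Fix $o$ and $K$, and let $t^c$ be the clock of coordinator $c$ at its last event in $P$, or zero if it has none. We first bound the error in terms of these clocks. We then show that the clocks are large whenever $\mathcal E^*(o,K)$ is small.

### 3.1 | Auxiliary relations

For one coordinator, regard the $w_J$ of the open requests as free variables. Summing over all issued requests, set $x=w_\circ+\sum_Jw_J$, $y=w_\circ+\sum_JA_Jw_J$ and
$$\Phi=\langle x,y\rangle+\sum_JA_J\Big(\frac{\|w_J\|^2}{2\kappa_J}-\langle z_J,w_J\rangle\Big).$$

**Lemma 1.** *The step (2) is well defined and the clock is nondecreasing. After every step, $\Phi\ge\frac12e^{2t}\|x-\bar x\|^2$ for all values of the free variables.*

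*Proof.* See Appendix A.

**Lemma 2.** *Under Assumptions 1 and 2,*
$$\|\hat x^o_K-x^*\|^2\le\frac{2R^2}{\sum_c\pi_ce^{2t^c}}.$$

*Proof.* See Appendix B.

For the rest of this subsection, suppose that each agent $i$ has $N_i\ge1$ events in $P$. A *cut* is a subset $D\subseteq P$ that is closed downwards under $\prec$. Let $k_i(D)$ be the number of events of agent $i$ in $D$.

**Definition 2.** Given numbers $0=s_{i,0}\le s_{i,1}\le\dots\le s_{i,N_i}$, put $s_i(D)=s_{i,k_i(D)}$. A *centre* of $D$ is a number $u$ with
$$\sum_i\kappa_i\psi(s_i(D)-u)\le3.$$
The numbers form a *profile* if both of the following hold:

- Any two cuts that differ by at most one event have a common centre.
- Zero is a centre of every cut that contains no event of some agent.

The *height* $\tau(D)$ is the lower median of the numbers $s_i(D)$ under the weights $\pi_i$.

**Lemma 3.** *If $\varepsilon>\mathcal E^*(o,K)$, there is a profile with $\tau(P)\ge\ln(1/\varepsilon)-\ln m-6$.*

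*Proof.* See Appendix C.

Define $\alpha>0$ by $\kappa\psi(\alpha)=1$, so that $\alpha<0.9$. Given a profile, put
$$\Delta=8\alpha\lceil\log_2m\rceil,\qquad\Lambda=2\Delta+24\alpha,\qquad H=\Big\lfloor\frac{\tau(P)-\Delta}{3\Lambda}\Big\rfloor.$$

**Lemma 4.** *If $H\ge1$, there are events $e_1\prec\dots\prec e_H$ in $P$ and numbers $d_i(r)\ge0$ such that:*

*(a) $\sum_i\kappa_i\psi(d_i(r))\le6$ for each $r$. In particular, the agents with $d_i(r)>\Lambda$ have $\pi$-weight at most $1/96$.*

*(b) If $r<r'$ and $d_i(r)+d_i(r')\le2\Lambda(r'-r)$, then agent $i$ has an event $p$ with $e_r\prec p\prec e_{r'}$.*

*(c) $(i,0)\prec e_1$ for every $i$.*

*Proof.* See Appendix D.

**Lemma 5.** *For every profile,*
$$\sum_c\pi_ct^c\ge\frac{\tau(P)}{30000\log_2(2m)}-0.03.$$

*Proof.* See Appendix E.

### 3.2 | Main results

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every sequence of directed graphs, every agent $o$ and every $K$, the blind algorithm (2)–(4) satisfies*
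$$\|\hat x^o_K-x^*\|\le2R\;\mathcal E^*(o,K)^{\,c_0/\log_2(2m)},\qquad c_0=1/30000.$$

*Proof.* Suppose first that some agent $i$ has no event in $P$. Take $h_j=0$ for $j\ne i$ and $h_i=\pm\langle v,\cdot\rangle$ with $v\neq0$. Agent $o$ cannot distinguish these two instances, so $\mathcal E^*(o,K)=1$, and Lemma 2 gives the claim.

Otherwise let $\varepsilon>\mathcal E^*(o,K)$. Lemmas 3 and 5 give
$$\sum_c\pi_ct^c\ge\frac{c_0\ln(1/\varepsilon)}{\log_2(2m)}-0.04.$$
By Lemma 2 and Jensen's inequality, the error is at most $\sqrt2R\exp(-\sum_c\pi_ct^c)$. Let $\varepsilon$ decrease to $\mathcal E^*(o,K)$. □

**Remark 2.** The method therefore converges on every sequence for which $\mathcal E^*(o,K)\to0$. It converges linearly whenever some algorithm has a linear worst-case rate on that sequence. We have not optimised $c_0$.

The next theorem shows that the logarithm cannot be removed.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ and infinitely many $m$ for which the following holds, with $\mu_i=1/2$ and $L_i=3/2$. For every blind randomised algorithm, every agent $o$ and every $K\ge m$, there are a graph sequence and an instance such that*
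$$\mathcal E^*(o,K)\le e^{-c_1K}\qquad\text{and}\qquad\mathbb E\|\hat x^o_K-x^*\|\ge R\exp\Big(-c_2K\frac{\log\log m}{\log m}\Big).$$
*In each round, every agent has at most four in-neighbours other than itself.*

Thus the exponent in Theorem 1 cannot be raised beyond $O(\log\log m/\log m)$, even with an arbitrary prefactor depending on $m$.

*Proof.* Let the dimension $n$ be large, and put $q=\lfloor e^{n/6}\rfloor$, $m=3nq$, $T=\lfloor\frac18\log_5m\rfloor$ and $M=\lceil K/T\rceil+1$. Divide time into phases of $T$ rounds.

*Step 1: the functions.* Independently for $r=1,\dots,M$, draw $\theta_r$ uniformly from $\{\pm1\}^n$. Give each agent $j$ a signed coordinate vector $v_{j,r}$, called its *type*. The assignment is uniform subject to the following counts: for each coordinate $a$, exactly $2q$ agents have the sign $[\theta_r]_a$ and $q$ agents have the opposite sign. The average type is $\theta_r/(3n)$.

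Fix a smooth cutoff $\chi(x)=\chi_0(\|x\|^2)$ that equals 1 for $\|x\|\le1$ and 0 for $\|x\|\ge2$. Choose an absolute constant $\beta\in(0,1]$ such that the Hessian of $\beta\chi(x)\langle v,x\rangle$ has norm at most $1/2$ for all unit vectors $v$. Set
$$\rho_r=\Big(\frac\beta{30\sqrt n}\Big)^{r-1},\qquad\zeta_1=0,\qquad\zeta_{r+1}=\zeta_r+\frac{\beta\rho_r\theta_r}{3n},$$
$$f_j(x)=\tfrac12\|x\|^2-\beta\sum_{r=1}^M\rho_r\,\chi\Big(\frac{x-\zeta_r}{\rho_r}\Big)\langle v_{j,r},x-\zeta_r\rangle.$$

We have $\|\zeta_{r+1}-\zeta_r\|=10\rho_{r+1}$. So the ball $B_{r+1}$ of radius $2\rho_{r+1}$ about $\zeta_{r+1}$ lies strictly within distance $\rho_r$ of $\zeta_r$. The Hessians of the $M$ summands therefore have disjoint supports, and Assumption 1 holds. All cutoffs equal 1 near $\zeta_{M+1}$, which gives $x^*=\zeta_{M+1}$ and $R\le\sqrt3$.

*Step 2: the network.* In each round of phase $r$, draw two independent uniform permutations of the agents. Each permutation gives agent $i$ one *slot* containing two in-neighbours. The first is the image $j$ of $i$. The second, its *mirror*, is drawn independently and uniformly from the agents of type $-v_{j,r}$. A blind agent is not told which is which.

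Let $\Pi_1,\Pi_2$ be the permutation matrices, and put $W=\frac12I+\frac14(\Pi_1+\Pi_2)$. Friedman's theorem [23] states that, for each fixed $\epsilon>0$, the second eigenvalue of $\Pi_1+\Pi_1^T+\Pi_2+\Pi_2^T$ is at most $2\sqrt3+\epsilon$ with probability $1-o(1)$. Call a round *good* if this eigenvalue is at most 3.6. In a good round, $\|Wu\|^2\le0.95\|u\|^2$ for $u\perp\mathbf 1$. Call the network *good* if at least half the rounds in each of the first $M-1$ phases are good.

*Step 3: a clairvoyant algorithm on a good network.* After $O(\log m)$ good rounds the product of the matrices $W$ is entrywise positive, so every agent can know $\nabla F(0)$. Group the remaining rounds into blocks containing 82 good rounds each. The product $W_l$ over block $l$ is doubly stochastic and has norm at most $1/8$ on $\mathbf1^\perp$.

For stacked vectors $\mathbf x=(x^1,\dots,x^m)$, put $G(\mathbf x)^i=\nabla f_i(x^i)-x^i$. This map is $\frac12$-Lipschitz for every admissible instance. Start from $\mathbf x_0=0$ and $x_1^i=-\nabla F(0)/m$, and iterate
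$$\mathbf x_{l+1}=W_l\big(\mathbf x_l-G(\mathbf x_l)+G(\mathbf x_{l-1})\big).$$
The average of $\mathbf x_{l+1}$ is minus the average of $G(\mathbf x_l)$. Bounding the average and the disagreement separately, we find that $E_l=\|\mathbf x_l-\mathbf1\otimes x^*\|$ satisfies
$$E_{l+1}\le\tfrac12E_l+\tfrac18\big(\tfrac32E_l+\tfrac12E_{l-1}\big)\le\tfrac34\max(E_l,E_{l-1}).$$
Since $E_1\le E_0\le\sqrt mR$ and $K\ge m$, we obtain $\mathcal E^*(o,K)\le e^{-c_1K}$.

*Step 4: what a blind agent can learn.* Consider the modified execution in which queries in phase $r$ are answered using only the first $r$ summands of $f_j$. Call such a query a *hit* if it lies in $B_{r+1}$. If there are no hits, the modified and real executions coincide.

Condition on the algorithm's seed and on all the data of earlier phases. A query in phase $r$ is then determined by its *view*. This consists of the unordered pairs in the slots of its causal past within the phase, together with the types of those agents and of the querying agent. The view involves at most $N=5^T\le m^{1/8}$ agents and draws.

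Expose the draws backwards in time. Given all the types and the earlier draws, a draw repeats an agent already seen with probability at most $N/q$. So four or more repeats occur with probability at most $(N^2/q)^4\le m^{-2}$.

Fix a view with at most three repeats. Call a slot *clean* if neither member is the querying agent or appears in another slot. At most six slots are not clean, and at most 13 agents lie outside the clean slots.

Let $n_v\in\{q,2q\}$ be the number of agents of type $v$, and let $b_v$ be the number of them in the view. Write $(a)_b$ for the falling factorial. Given $\theta_r$, the view has probability
$$\frac{\prod_v(n_v)_{b_v}}{(m)_{\sum_vb_v}}\ \sum_\omega p_\omega\prod_{\text{slots}}\frac1{n_{\text{type of the mirror}}}.$$
Here $\omega$ specifies which member of each slot is the mirror, and $p_\omega$ is the probability that the permutations select the other members. The number $p_\omega$ depends neither on $\theta_r$ nor on the choices made in clean slots.

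Replacing $\prod_v(n_v)_{b_v}$ by $\prod_vn_v^{b_v}$ changes it by a factor of at most 2, because $N^2/q\le1/2$. After this replacement, each clean slot contributes $2q^2(\frac1q+\frac1{2q})$, whatever $\theta_r$ is. Each remaining slot or agent changes the expression by a factor of at most 2 as $\theta_r$ varies. So the posterior distribution of $\theta_r$ is at most $2^{20}$ times the uniform distribution.

Any two values of $\theta_r$ for which a fixed point is a hit differ in at most $0.04n$ coordinates. By Hoeffding's inequality, these values form a fraction at most $e^{-0.4n}$ of the cube. Hence each query is a hit with probability at most $m^{-2}+2^{20}e^{-0.4n}\le2m^{-2}$.

*Step 5: conclusion.* A phase has $mT$ queries. By a union bound and Markov's inequality, with conditional probability at least $1/2$ it has no hit and at least half its rounds are good. This holds in all of the first $M-1$ phases with probability at least $2^{-M}$.

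That event and the modified output are independent of $\theta_M$. By the symmetry $\theta_M\mapsto-\theta_M$, the conditional expected error on that event is at least $10\rho_{M+1}$. So some good network and some instance give expected error at least $10\cdot2^{-M}\rho_{M+1}$. Since $M=O(K/\log m)$ and $n=O(\log m)$, the theorem follows. □

**Remark 3.** Blind agents are not told their out-degrees. If auxiliary agents with the known objective zero are admitted, this information does not help either. One adds $m$ agents that only listen, and uses arcs into them to make the out-degrees of the original agents equal.

## 4 | EXPLICIT RATES

**Corollary 1.** *Fix an agent $c$. Suppose that for every round $a$, each agent $i$ has an event $p$ with $(c,a)\preceq p\prec(c,a+T_i)$. Let $T=\max_iT_i$, and define $\gamma>0$ by $\sum_i\kappa_i\psi(2\gamma T_i)=1/8$. Then*
$$\|\hat x^o_K-x^*\|\le\sqrt{2/\pi_c}\;R\,e^{-\gamma(K-2T)}.$$

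*Proof.* Coordinator $c$ has all first replies by round $T$. In a round $k>T$, the stamp $\bar\sigma_i$ was issued at most $2T_i$ rounds earlier. Induction on $k$ in (2a) shows that its clock is at least $\gamma(k-T)$. Its state reaches $o$ within $T$ rounds, and Lemma 2 applies. □

The algorithm is not told $c$ or the $T_i$.

### 4.1 | Uniformly connected networks

Suppose, as in [1], that the union of any $C$ consecutive graphs is strongly connected. We may take $T_i=2mC$, which gives $\gamma\ge1/(12mC\sqrt Q)$. So the method is provably accelerated under the hypotheses of [1], without knowing $C$.

### 4.2 | A straggler

Take identical constants with $Q\ge m$. Let $m-1$ agents form a complete graph, which the last agent joins once every $\lceil\sqrt m\rceil$ rounds. Corollary 1 gives $\gamma=\Omega(1/\sqrt Q)$, the centralised order. A method that completes one global exchange per Nesterov step has a rate of order $1/\sqrt{mQ}$.

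### 4.3 | Fixed directed networks

On a fixed strongly connected graph, let $T_i$ be the round-trip distance between $c$ and $i$, with $T_c=1$. Then
$$1/\gamma=O\Big(T+\big(\textstyle\sum_i\kappa_iT_i^2\big)^{1/2}\Big).$$
The condition number is thus multiplied by a weighted mean of squared distances, instead of the squared diameter.

## 5 | CONCLUSIONS AND FUTURE WORK

Not knowing a time-varying directed network costs a factor between $\Omega(\log m/\log\log m)$ and $O(\log m)$ in the optimal convergence exponent. The upper bound is attained by a deterministic momentum method in which each agent sets its own parameters.

Three questions remain. The first is to close the $\log\log m$ gap. The second is to determine the loss when $Q$ grows rapidly with $m$, since Theorem 2 uses $Q=3$. The third is to attain Theorem 1 with short messages.

## APPENDIX A: PROOF OF LEMMA 1

Before all first replies have arrived, $y=x$ and every $z_J$ is zero. So $\Phi\ge\|x\|^2$.

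Consider a later round, and let $t'$ be the previous clock value. A reply can raise $\bar\sigma_i$, but not above $t'$. The left side of (2a) is therefore at most $1/8$ at $t'$, and the unique solution satisfies $t\ge t'$.

Assign vectors $v_J$ to the open requests, either before or after the new ones are issued. Put $V=\sum_Jv_J$ and $A=e^{2t}$. The homogeneous quadratic part of $\Phi$ is
$$A\|V\|^2+\sum_J\Big(\frac{A_J\|v_J\|^2}{2\kappa_J}-(A-A_J)\langle V,v_J\rangle\Big)\ge A\|V\|^2\Big(1-2\sum_J\kappa_J\psi(t-\sigma_J)\Big)\ge\frac A2\|V\|^2.\tag{A1}$$
The first inequality completes the square and uses $(A-A_J)^2=4AA_J\psi(t-\sigma_J)$. The second uses (2a), since dialogue $i$ has at most two open requests, both with stamps in $[\bar\sigma_i,t]$.

The form is also positive when $V=0$ and $v\ne0$, so $\Phi$ has a unique minimiser. Its stationarity equations are
$$w_J=\kappa_J(z_J-x-y/A_J).$$
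Hence (2b)–(2c) has a unique solution, namely the value of $(x,y)$ at the minimiser.

By induction, $\Phi\ge0$ before the round. Receiving a reply only fixes a free variable, so the minimum stays nonnegative. By (2d), the stationarity equation of each new request holds with $w_J=0$. Issuing the new requests therefore changes neither the minimum nor $\bar x$. Expanding $\Phi$ about its minimiser and applying (A1) proves the lemma. □

## APPENDIX B: PROOF OF LEMMA 2

Add all round-0 events to $P$, which changes no clock. In a dialogue with agent $i$, let $J$ be the last request served within $P$. Then $J$ is open, and we assign $w_J=(g_J-\nabla h_i(x^*))/\mu$. If $J^+$ has been issued, assign $w_{J^+}=0$. Give all other increments their actual values. By telescoping, $x=x^*$ for each coordinator.

Fix one dialogue. Number its served requests $0,\dots,N$, and put $x_{N+1}=x^*$ and $g_l=\nabla h_i(x_l)$. Let
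$$b_l=h_i(x^*)-h_i(x_l)-\langle g_l,x^*-x_l\rangle\ge0.$$
Convexity and smoothness give
$$h_i(x_l)-h_i(x_{l+1})-\langle g_{l+1},x_l-x_{l+1}\rangle\ge\frac{\|g_l-g_{l+1}\|^2}{2\mu\kappa_i}.$$
This rearranges to
$$\langle x^*-x_l,w_l\rangle+\frac{\|w_l\|^2}{2\kappa_i}\le\frac{b_{l+1}-b_l}\mu.$$
The weights $A_l$ are positive and nondecreasing, and $b_{N+1}=0$. So $\sum_lA_l(b_{l+1}-b_l)\le0$. Since $\langle x^*,w_\circ\rangle=R^2$, Lemma 1 gives, for each coordinator $c$,
$$\tfrac12e^{2t^c}\|\bar x^c-x^*\|^2\le R^2+\sum_{J\text{ served}}A_J\langle x_J-z_J,w_J\rangle.\tag{B1}$$

Multiply (B1) by $\pi_c$ and sum over $c$. We claim that the last terms cancel.

Fix agent $i$, and let $u_k=(\nabla h_i(x^i_k)-\nabla h_i(x^i_{k+1}))/\mu$, with $x^i_{k+1}$ replaced by $x^*$ at its last event in $P$. For a request $J$ to this agent, $w_J$ is the sum of the $u_k$ over the rounds in which $J$ is the latest request of its dialogue held by $i$. The total contribution of agent $i$ is therefore
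$$\sum_k\Big\langle\sum_c\pi_cA_{J_c}(x_{J_c}-z_{J_c}),\ u_k\Big\rangle,$$
where $J_c$ refers to round $k$. Each inner sum vanishes, by (3) for $k\ge1$ and by the initialisation for $k=0$.

Thus $\sum_c\pi_ce^{2t^c}\|\bar x^c-x^*\|^2\le2R^2$. Convexity of the squared norm and (4) finish the proof. □

## APPENDIX C: PROOF OF LEMMA 3

Relabel the agents so that $\kappa_1\ge1/m$, and put $\bar A=1/(4m\varepsilon^2)$.

Introduce indices $I=[i,k]$ for $0\le k\le N_i$. Write $[j,l]\ll[i,k]$ if $k\ge1$ and $(j,l)\prec(i,k-1)$. For cuts $D\subseteq D'$ that differ by at most one event, call
$$\{[i,k_i(D)],\ [i,k_i(D')]:1\le i\le m\}$$
a *front*.

No two indices of a front are related by $\ll$. Otherwise the two distinct events $(j,l)$ and $(i,k-1)$ would both lie in $D'\setminus D$. Also, consecutive indices $[i,k]$ and $[i,k+1]$ always share a front.

Put $\eta_{[i,0]}=0$, and $\eta_{[i,k]}=\eta_i=3/\kappa_i$ for $k\ge1$. For a vector $a=(a_I)$, define the matrix
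$$M(a)_{II'}=\tfrac12(a_I+a_{I'})+\eta_Ia_I\mathbf 1_{I=I'}.$$
Let $\mathcal P$ be the polyhedron of matrices $M(a)$ with
$$a_{[i,0]}=1,\qquad0\le a_{[i,1]}\le\dots\le a_{[i,N_i]},\qquad a_{[1,N_1]}\ge\bar A.$$
Let $\mathcal C$ be the closed convex cone of symmetric matrices whose principal submatrix on every front is positive semidefinite.

If $a\ge0$, $M(a)\in\mathcal C$ and $a_I=0$, then $a$ vanishes on every front containing $I$. This has two consequences. Points of $\mathcal P\cap\mathcal C$ have $a>0$, and $\mathcal P$ and $\mathcal C$ have no common nonzero recession direction.

*Step 1: a point of $\mathcal P\cap\mathcal C$ gives a profile.* Put $s_I=\frac12\ln a_I$. On each front, the matrix $\cosh(s_I-s_{I'})+\eta_I\mathbf 1_{I=I'}$ is positive semidefinite. Thus, for all $u$ and $(\lambda_I)$,
$$\Big(\sum\lambda_I\cosh(s_I-u)\Big)^2-\Big(\sum\lambda_I\sinh(s_I-u)\Big)^2+\sum\eta_I\lambda_I^2\ge0.$$
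Take $\lambda_I=\sinh(s_I-u)/\eta_I$ wherever $\eta_I>0$. If the front has no index $[i,0]$, choose $u$ by continuity so that the first sum vanishes. Otherwise take $u=0$ and cancel that sum using the free coefficient $\lambda_{[i,0]}$.

In both cases $S=\sum_{\eta_I>0}\psi(s_I-u)/\eta_I$ satisfies $S-S^2\ge0$, so $S\le1$. Replacing each $s_I$ and $u$ by its positive part gives a profile.

In this profile, $s_1(P)\ge\ln(1/\varepsilon)-\ln(2\sqrt m)$. A centre of $P$ is within $\operatorname{arcsinh}\sqrt{3m}\le\ln(5\sqrt m)$ of $s_1(P)$. It is within $4\alpha$ of $\tau(P)$, by the first paragraph of Appendix D. This gives the stated bound.

It remains to rule out $\mathcal P\cap\mathcal C=\emptyset$.

*Step 2: separation.* Nonempty disjoint closed convex sets with no common recession direction can be strongly separated [24, Corollary 11.4.1]. So there is a symmetric $Z$ whose inner product is nonnegative on $\mathcal C$ and negative on $\mathcal P$.

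The cone $\mathcal C$ contains all positive semidefinite matrices and all symmetric matrices supported on $\ll$-related pairs. Hence $Z$ is the Gram matrix of vectors $w_I$ with $w_{I'}\perp w_I$ whenever $I'\ll I$. Put
$$x=\sum_Iw_I,\qquad w_\circ=\sum_iw_{[i,0]},\qquad S_{i,k}=\sum_{l\ge k}\big(\langle x,w_{[i,l]}\rangle+\eta_i\|w_{[i,l]}\|^2\big)\quad(k\ge1).$$
We have $\langle Z,M(a)\rangle=\sum_Ia_I(\langle x,w_I\rangle+\eta_I\|w_I\|^2)$. Negativity on $\mathcal P$ therefore gives
$$S_{i,k}\le0,\qquad\langle x,w_\circ\rangle+\bar AS_{1,k}<0\qquad\text{for all }i,k.$$
The first inequalities imply $\langle x,w_\circ\rangle\ge\|x\|^2$.

Define $\xi>0$ by $(1+\eta_1)\xi^2=-\max_kS_{1,k}$. Add $\xi e$ to $w_{[1,N_1]}$, and hence to $x$, where $e$ is a new unit vector orthogonal to all the others. This preserves the orthogonality relations, the inequalities $S_{i,k}\le0$ and the value of $\langle x,w_\circ\rangle$. Since $1+\eta_1\le4m$,
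$$\xi^2>\varepsilon^2\langle x,w_\circ\rangle>0.\tag{C1}$$

*Step 3: a hard instance.* Say the vectors lie in $\mathbb R^N$. Let $U:\mathbb R^N\to\mathbb R^n$ be a uniformly random isometry. Put $u_{i,k}=Uw_{[i,k]}$ and $G=1+\sum_I\|w_I\|$. For $\delta\ge0$ define
$$\frac{h_i(y)}\mu=-\langle u_{i,0},y\rangle+\max_{\lambda,\omega}\Big\{\Big\langle G\omega-\sum_{k\ge1}\lambda_ku_{i,k},\,y\Big\rangle-\delta\sum_k\lambda_k-G^2\|\omega\|-\frac{\eta_i}2\Big(G^2\|\omega\|^2+\sum_k\lambda_k^2\|u_{i,k}\|^2\Big)\Big\}.$$
The maximum is over $\omega\in\mathbb R^n$ and $1-\|\omega\|\ge\lambda_1\ge\dots\ge\lambda_{N_i}\ge0$.

For fixed $i$, the $u_{i,k}$ with indices of equal parity are orthogonal. Hence
$$\Big\|G\omega-\sum_k\lambda_ku_{i,k}\Big\|^2\le3\Big(G^2\|\omega\|^2+\sum_k\lambda_k^2\|u_{i,k}\|^2\Big).$$
So the maximum is the conjugate of an $(\eta_i/3)$-strongly convex function, and $h_i$ is convex and $\mu\kappa_i$-smooth. Also $\nabla F(0)=-\mu Uw_\circ$.

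Take $\delta=0$ and $y=Ux$. Then $\omega=0$ is optimal, because $\|y\|\le G$. The choice $\lambda\equiv1$ is also optimal, because each feasible directional derivative there is a nonnegative combination of the $S_{i,k}$. Thus $\nabla F(Ux)=0$. For $\delta>0$, strong convexity gives $\|x^*-Ux\|^2\le2\delta|P|$. In particular $R^2\to\langle x,w_\circ\rangle$ as $\delta\to0$, uniformly in $U$ and $n$.

*Step 4: no algorithm finds $Ue$.* Fix $\delta>0$. Every maximiser has $\lambda_l=0$ for all $l\ge k$ in either of two cases.

- We have $\langle u_{i,l},y\rangle>-\delta$ for all $l\ge k$. Setting these $\lambda_l$ to zero then improves the objective.
- We have $\|y\|>(1+\eta_i)G^2$. Replacing $(\lambda,\omega)$ by $(0,\ \omega+\lambda_1y/\|y\|)$ then gains at least $\lambda_1(\|y\|-(1+\eta_i)G^2)$.

Run any clairvoyant algorithm, but answer event $(i,k-1)$ with the function in which $\lambda_l=0$ is imposed for $l\ge k$. The query at this event then depends only on the seed and on the $Uw_I$ with $I\ll[i,k]$.

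Given these, each $u_{i,l}$ with $l\ge k$ is uniform on a sphere of radius at most $G$ in a subspace of dimension at least $n-N$. By Chebyshev's inequality, one of the two cases applies with probability $1-O(1/n)$. A union bound over $P$ shows that this execution agrees with the real one with probability tending to 1.

The output of this execution depends only on the seed and on the restriction of $U$ to $e^\perp$. Given these, $Ue$ is uniform on a unit sphere whose dimension tends to infinity. So the output is at distance at least $\xi-o(1)$ from $Ux$, with probability tending to 1.

Let $n\to\infty$ and then $\delta\to0$. By (C1) we obtain $\mathcal E^*(o,K)\ge\varepsilon$, a contradiction. □

## APPENDIX D: PROOF OF LEMMA 4

Let $u$ be a centre of a cut $D$. The agents with $|s_i(D)-u|\ge4\alpha$ have $\pi$-weight at most $3/(\kappa\psi(4\alpha))\le3/16$. So $|\tau(D)-u|<4\alpha$, and agents of weight at least $13/16$ satisfy $|s_i(D)-\tau(D)|<8\alpha$.

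The height is monotone, and adding one event to a cut raises it by at most $8\alpha$. Moreover, $s_i(D\cup D')$ and $s_i(D\cap D')$ are the maximum and the minimum of $s_i(D)$ and $s_i(D')$. Agents of weight more than one half are within $8\alpha$ of both heights, so
$$\tau(D\cup D')\le\max\{\tau(D),\tau(D')\}+8\alpha,\qquad\tau(D\cap D')\ge\min\{\tau(D),\tau(D')\}-8\alpha.$$
Apply these inequalities along a binary tree. The height of a union of at most $m$ cuts exceeds the largest of their heights by at most $\Delta$. The height of their intersection falls below the smallest by at most $\Delta$.

For an event $p$, consider the cuts $\{p'\in P:p'\preceq p\}$ and $\{p'\in P:p\not\preceq p'\}$. Denote their heights by $\tau^-(p)$ and $\tau^+(p)$. Both are monotone in $p$. For $1\le r\le H$, define the cuts
$$D_1=\{p:\tau^-(p)<3\Lambda r\},\qquad D_2=\{p:\tau^+(p)<3\Lambda r+2\Delta\}.$$

Taking each agent's last event in $D_1$ writes $D_1$ as a union of at most $m$ cuts of height below $3\Lambda r$. Hence $\tau(D_1)<3\Lambda r+\Delta$, which also holds if $D_1$ is empty.

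Taking each agent's first event outside $D_2$ writes $D_2$ as an intersection of at most $m$ cuts of height at least $3\Lambda r+2\Delta$. Hence $\tau(D_2)\ge3\Lambda r+\Delta$. This also holds if $D_2=P$, by the choice of $H$.

We can therefore choose $e_r\in D_2\setminus D_1$. Let
$$D_r^-=\{p\in P:p\prec e_r\},\qquad D_r^+=\{p\in P:e_r\not\prec p\},$$
and let $u_r^-$ and $u_r^+$ be centres of these cuts. They differ by one event from the cuts defining $\tau^-(e_r)$ and $\tau^+(e_r)$, respectively. So
$$u_r^->3\Lambda r-12\alpha,\qquad u_r^+<3\Lambda r+2\Delta+12\alpha.$$

Put $d_i(r)=\max_\pm|s_i(D_r^\pm)-u_r^\pm|$. Then (a) holds, since $\kappa\psi(\Lambda)\ge576$.

For $r<r'$ we have $u_{r'}^--u_r^+>2\Lambda(r'-r)$. The hypothesis of (b) thus gives $s_i(D_{r'}^-)>s_i(D_r^+)$. So agent $i$ has an event in $D_{r'}^-\setminus D_r^+$, which proves (b). By (a), some agent satisfies this hypothesis with $r'=r+1$, and so $e_r\prec e_{r+1}$.

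Finally, $\tau(D_1^-)\ge3\Lambda-8\alpha>4\alpha$. So zero is not a centre of $D_1^-$, which proves (c). □

## APPENDIX E: PROOF OF LEMMA 5

Put $\delta=\alpha/100$. We show that
$$\sum_c\pi_ct^c\ge\delta(0.4H-2).\tag{E1}$$
This suffices, because $H\ge\tau(P)/(3\Lambda)-2$, $\Lambda\le40\alpha\log_2(2m)$ and $\alpha<0.9$. We may assume $H\ge5$.

Call the events $e_r$ of Lemma 4 *relays*. Their rounds are strictly increasing. Fix a coordinator $c$. For each $i$, let $0=a_{i,0}<a_{i,1}<\cdots$ be the rounds in which $c$ issues requests to $i$ within $P$, followed by $\infty$. Let $\nu_{i,j}$ be the number of relays in the *cycle* of rounds $[a_{i,j},a_{i,j+1})$, and put $\nu_{i,-1}=0$.

*Step 1: long cycles force large deviations.* With $b=\lfloor\nu_{i,j}/7\rfloor$, we claim that
$$b\,\psi(\Lambda b)\le\sum_{r\text{ in the cycle}}\big(\psi(d_i(r))+\psi(d_c(r))\big).\tag{E2}$$
Suppose not. Split the first $7b$ relays of the cycle into seven consecutive blocks of size $b$. Each block contains an $r$ with $d_i(r),d_c(r)\le\Lambda b$. Choose such $r_1,r_3,r_5,r_7$ in the odd blocks.

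Lemma 4(b) gives events $p,p''$ of $c$ and $p'$ of $i$ with
$$e_{r_1}\prec p\prec e_{r_3}\prec p'\prec e_{r_5}\prec p''\prec e_{r_7}.$$
The request issued in round $a_{i,j}$ is then served no later than $p'$, and its reply arrives no later than $p''$. So the cycle ends before $e_{r_7}$, a contradiction.

*Step 2: many relays are usable.* For a relay $r$, let $j=j(i,r)$ be the index of its cycle in dialogue $i$, and put
$$V_r=\sum_i\kappa_i\psi\big(\delta(\nu_{i,j-1}+\nu_{i,j})\big).$$
Charging each pair of consecutive cycles to the longer one gives
$$\sum_rV_r\le2\sum_i\kappa_i\sum_j\nu_{i,j}\,\psi(2\delta\nu_{i,j}).$$
Cycles with $\nu\le6$ contribute at most $H\kappa\psi(12\delta)\le0.0144H$ to the double sum. For the other cycles $\nu\le13b$, and $\Lambda\ge24\alpha$ gives
$$\nu\psi(2\delta\nu)\le13(0.26/24)^2\,b\psi(\Lambda b).$$

Now draw $c$ from $\pi$. By (E2) and Lemma 4(a), these longer cycles contribute at most $13(0.26/24)^2\cdot12H\le0.0184H$ in expectation. Hence $\mathbb E\sum_rV_r\le0.066H$. The expected number of $r$ with $V_r>1/8$ is therefore at most $0.53H$.

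Call $r$ *usable* for $c$ if $1<r<H$, $V_r\le1/8$, and $d_c\le\Lambda$ at each of $r-1$, $r$ and $r+1$. By Lemma 4(a), the expected number of usable relays is at least
$$H-2-0.53H-H/32\ge0.4H-2.$$

*Step 3: each usable relay advances the clock.* If $r$ is usable, Lemma 4(b) gives $c$ an event between $e_{r-1}$ and $e_r$, and another between $e_r$ and $e_{r+1}$. So its event in the round of $e_r$ belongs to $P$. By Lemma 4(c), it has all first replies by that round.

Let $t_k$ be the clock of $c$ in round $k$. Let $t'_k$ be $\delta$ times the number of usable relays in rounds up to $k$. We prove $t_k\ge t'_k$ by induction.

If round $k$ has no usable relay, monotonicity of the clock suffices. If it has the usable relay $r$, then $\bar\sigma_i=t_{a_{i,j-1}}\ge t'_{a_{i,j-1}}$, and so
$$t'_k-\bar\sigma_i\le\delta(\nu_{i,j-1}+\nu_{i,j}).$$
If $t_k<t'_k$, the left side of (2a) would be strictly less than $V_r\le1/8$, which is impossible.

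Thus $t^c$ is at least $\delta$ times the number of usable relays. Averaging over $c$ gives (E1). □
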